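# The smallest penalty in adaptive density deconvolution for circular data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A square integrable circular density $g$ is estimated from $n$ independent observations contaminated by errors. The error density is known and square integrable, and none of its Fourier coefficients vanishes. Model selection bounds the integrated quadratic risk by $K$ times the squared bias of the $m$-th trigonometric model plus a penalty $p(m)/n$. For every $K>1$, and every $g$ for which the observations have a positive density $h$, we determine the smallest $p(m)$ for which any estimator can satisfy such a bound near $g$, with its exact constant as $m\to\infty$. A single estimator, built with a random penalty, attains it for all these $K$ and $g$. For wrapped Gaussian errors, the constant is proportional to the geometric mean of $h$. This gain is lost if the penalty is deterministic, and it is lost for every estimator if $K=1$.

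## 1. Introduction

Let $X$ and $\varepsilon$ be independent random angles of which only the sum
$$Z=X+\varepsilon \pmod{2\pi} \tag{1}$$
is recorded. The density $f$ of $\varepsilon$ is known. The density $g$ of $X$ has to be recovered from $n$ independent copies of $Z$, whose density is $h=g\star f$. In the usual examples the Fourier coefficients of $f$ decay like $j^{-\gamma}\exp(-Bj^\delta)$. The errors are called ordinary smooth if $\delta=0$ and super smooth if $\delta>0$.

We first recall what is known on the real line. Minimax rates go back to Fan (1991), and Butucea and Tsybakov (2008) obtain exact constants when the bias dominates. Comte, Rozenholc and Taupin (2006) construct an adaptive estimator by model selection. Their penalty exceeds the order of the variance when $\delta>1/3$. Wager (2015) studies efficiency under local perturbations of a given density.

More is known for inverse problems in Gaussian white noise. Tsybakov (2000) shows that adaptation has a logarithmic cost when $\delta=1$, and Cavalier, Golubev, Lepski and Tsybakov (2004) give a sharp adaptive estimator in that case. Golubev (2004, 2010) and Cavalier and Golubev (2006) add to the variance a high quantile of a centered weighted chi-square variable. Our functional $Q$ below is of this kind. In those models the law of the noise does not depend on the signal, whereas in (1) it does.

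On the circle, Efromovich (1997) studies the projection estimators $\hat g_m$. Comte and Taupin (2003) select $m$ by the method of Barron, Birgé and Massart (1999). Their main theorem has the form
$$\mathbb E\|\tilde g-g\|^2\le \inf_m\Big[K\|g-g_m\|^2+\frac{p(m)}n\Big], \tag{2}$$
where $g_m$ is the projection of $g$. Their $p(m)$ is of order $(m+1)^{2\gamma+1-\delta}\exp\{2B(m+1)^\delta\}$, multiplied by $m^{(3\delta-1)/2}$ when $1/3<\delta\le1$. They ask whether this factor can be avoided. Johannes and Schwarz (2013) and Johannes and Loizeau (2021) also treat unknown error densities. Their penalties are at least of order $ms_m\ln(ms_m)/\ln m$, where $s_m$ is defined in (3).

Here we find the smallest $p$ allowed in (2), constant included, locally at each $g$ with $h>0$ and for each $K>1$. No rate of decay and no monotonicity of the coefficients of $f$ is assumed. The lower bound applies to all estimators, and one estimator, which does not depend on $K$, attains it.

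The construction uses the correlation between neighboring empirical Fourier coefficients when $h$ is not constant. A large random fluctuation at the frequencies up to $m$ tends to show just above $m$ as well, while a true signal of degree $m$ does not. We therefore charge model $m$ for the energy observed just above $m$. When $\delta>1$, this multiplies the best $p(m)$ available to deterministic penalties by at most $\exp\int\ln h\le1$.

Section 2 introduces the model and the candidate for the smallest penalty. The results are in Section 3 and their proofs in Section 4.

## 2. Description of the problem

### 2.1. Notation for circular data

Densities, integrals, convolutions and the norm $\|\cdot\|$ of $\mathbb L^2$ refer to the uniform probability on the circle. Relative to Lebesgue measure, this multiplies all risks by $2\pi$. We write $u^*(j)=\int e^{ijx}u(x)$, so that $h^*=g^*f^*$. The space of real trigonometric polynomials of degree at most $m$ is $S_m$, and $u_m$ is the projection of $u$ on $S_m$.

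### 2.2. Model and assumptions

The following assumptions hold throughout.

**A1** The variables $Z_1,\dots,Z_n$ are independent copies of $Z$ in (1).

**A2** The density $g$ belongs to $\mathbb L^2$.

**A3** The density $f$ is known, belongs to $\mathbb L^2$, and satisfies $f^*(j)\ne0$ for all $j$.

They imply that $h$ is continuous. A set $\mathcal G$ of densities in $\mathbb L^2$ is called *regular* if the corresponding functions $h$ are equicontinuous and have a common positive lower bound. The sets $\{\|g\|\le R,\ h\ge1/R\}$ are regular. If $f$ is continuous and positive, as for wrapped Gaussian, Cauchy or Laplace errors, then the set of all densities in $\mathbb L^2$ is regular.

The next assumption is used only for explicit evaluations.

**A4** As $j\to\infty$, $|f^*(j)|\sim A_0j^{-\gamma}\exp(-Bj^\delta)$, where $A_0>0$ and either $B,\delta>0$ or $B=\delta=0$.

### 2.3. The projection estimators

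For $m\ge1$ let
$$\hat h^*(j)=\frac1n\sum_{l=1}^ne^{ijZ_l},\qquad \hat g_m(x)=\sum_{|j|\le m}\frac{\hat h^*(j)}{f^*(j)}e^{-ijx}.$$
The usual least squares contrast takes the value $-\|\hat g_m\|^2$ at $\hat g_m$. With $\sigma_j=1/|f^*(j)|$, put
$$V_m=\sum_{|j|\le m}\sigma_j^2,\qquad s_m=\max_{1\le j\le m}\sigma_j^2,\qquad \ell_m=\ln V_m,\qquad L_m=\lceil\ln \ell_m\rceil. \tag{3}$$
The Cauchy–Schwarz inequality gives $2m+1\le\|f\|\sqrt{V_m}$. Hence
$$n\,\mathbb E\|\hat g_m-g_m\|^2=V_m-\sum_{|j|\le m}|g^*(j)|^2=(1-o(1))V_m \tag{4}$$
as $m\to\infty$, uniformly in $g$.

### 2.4. The aim of the study

Let $\phi(\tau)=\tau-\ln(1+\tau)$. For a finite nonnegative sequence $\lambda$ and $x\ge0$, define
$$Q(\lambda,x)=\max\Big\{\sum_i\lambda_i\tau_i:\ \tau_i\ge0,\ \sum_i\phi(\tau_i)\le2x\Big\}.$$
Let $K>1$ and assume $h>0$. On the real trigonometric polynomials $t$ of mean zero, consider the quadratic forms
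$$I(t)=\int\frac{(f\star t)^2}{h},\qquad D_m(t)=\|t\|^2-K\|t-t_m\|^2 .$$
The first is the Fisher information at $g$. The second is the loss incurred by overlooking a perturbation $t$, less what the bias term in (2) pays for. Set
$$\lambda_{m,i}=\sup_{\dim E=i}\ \min_{t\in E\setminus\{0\}}\frac{D_m(t)}{I(t)}\quad(1\le i\le2m),\qquad 
\Pi_m(K,g)=\max\big\{V_m,\ Q\big((\lambda_{m,i})_i,\ell_m\big)\big\}. \tag{5}$$
Our aim is to show that $\Pi_m(K,g)$ is asymptotically the smallest $p(m)$ in (2).

## 3. The results

Let $H_m$ be the space of mean zero elements of $S_{m+L_m}$. For $\alpha=(m,\kappa)$ with $\kappa\ge0$, define the quadratic forms
$$N_m(u)=\sum_{0<|j|\le m}\sigma_j^2|u^*(j)|^2,\qquad W_\alpha(u)=\sum_{m<|j|\le m+L_m}\min(\kappa\sigma_j^2,L_ms_m)\,|u^*(j)|^2,$$
and $A_\alpha=N_m-W_\alpha$. We identify forms on $H_m$ with symmetric operators. For a form $A$ and a positive definite $T$, let $\lambda(A;T)$ be the decreasing sequence of positive eigenvalues of $T^{1/2}AT^{1/2}$. Put
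$$\Pi_\alpha[T]=\max\{V_m,\ Q(\lambda(A_\alpha;T),\ell_m)\}.$$
Let $\Gamma$ be the form $v\mapsto\operatorname{Var}v(Z)$, and let $\hat\Gamma$ be its version under the empirical distribution.

Let $m_n$ be the largest $m\le\sqrt n/\ln^2n$ with $V_m\le n^2$. We only consider $n\ge2$ for which $m_n\geq 1$ exists. The collections are
$$\mathcal M_n=\{1\le m<m_n:\lfloor\ell_{m+1}^3\rfloor>\lfloor\ell_m^3\rfloor\}\cup\{m_n\},\qquad \mathcal I_n=\{(m,i/L_m):m\in\mathcal M_n,\ i=0,\dots,L_m^2\}.$$
The estimator is $\tilde g=\hat g_{\hat m}$, where $(\hat m,\hat\kappa)$ minimizes over $\alpha=(m,\kappa)\in\mathcal I_n$ the criterion
$$-\|\hat g_m\|^2+W_\alpha(\hat h)+\frac{\hat p_\alpha}n,\qquad \hat p_\alpha=\Big(1+\frac1{L_m}\Big)\Big(V_m+\Pi_\alpha\big[\hat\Gamma+\mathrm{Id}/L_m\big]\Big). \tag{6}$$
It depends only on the data and on $f$.

**Theorem 3.1.** *Assume A1–A3, and let $K>1$ and $\eta>0$.*

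*1) For every regular set $\mathcal G$ there is $c=c(f,K,\eta,\mathcal G)$ such that, for all $n$ and all $g\in\mathcal G$,*
$$\mathbb E\|\tilde g-g\|^2\le\min_{1\le m\le m_n}\Big[K\|g-g_m\|^2+(1+\eta)\frac{\Pi_m(K,g)}n\Big]+\frac cn. \tag{7}$$

*2) For all densities $g\in\mathbb L^2$, inequality (7) holds with $c=c(f,K,\eta)$ and with $\Pi_m(K,g)$ replaced by $V_m+15\ell_mv_m$, where*
$$v_m=\min\Big\{s_m\|h\|_\infty,\ \|f\|\Big(\sum_{|j|\le m}\sigma_j^4\Big)^{1/2}\Big\}.$$

**Theorem 3.2.** *Assume A1–A3 and let $K>1$. Let $g_0\in\mathbb L^2$ be a density with $g_0\star f>0$, and let $\mathcal U$ be an $\mathbb L^2$-neighborhood of $g_0$ in the set of densities. Suppose that some estimators $\check g_n$ satisfy, for all large $n$,*
$$\mathbb E_g\|\check g_n-g\|^2\le K\|g-g_m\|^2+\frac{p_n(m)}n\qquad(g\in\mathcal U,\ 1\le m\le m_n), \tag{8}$$
*where $\sup_np_n(m)<\infty$ for each $m$. Then, along every sequence $m=m(n)\to\infty$ with $(m+\ell_m)^2V_m=o(n)$,*
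$$\liminf\ p_n(m)/\Pi_m(K,g_0)\ge1 .$$
*In particular, if $p_n=p$ does not depend on $n$, then $\liminf_{m\to\infty}p(m)/\Pi_m(K,g_0)\ge1$.*

The two theorems match. Indeed, $\|(g-g_0)\star f\|_\infty\le\|f\|\|g-g_0\|$. So a small $\mathcal U$ is regular, and on it $\Pi_m(K,g)/\Pi_m(K,g_0)$ is close to $1$ uniformly in $m$. Thus $\tilde g$ satisfies (8) with $p_n(m)=(1+\eta)\Pi_m(K,g_0)+c$, although its competitors may be designed for the given $K$ and $g_0$.

We now evaluate $\Pi_m$. With $\mathrm{Li}_2(y)=\sum_{k\ge1}y^k/k^2$, put
$$J=\inf_{0<z<1/\max h}\frac{2B^2+\int\mathrm{Li}_2(zh)}{z},\qquad 
\Lambda=\sup_{v\neq0}\frac{\sum_{k\le0}e^{2Bk}|v^*(k)|^2-(K-1)\sum_{k>0}e^{2Bk}|v^*(k)|^2}{\int|v|^2/h},$$
where $v$ runs over the complex trigonometric polynomials.

**Proposition 3.1.** *Assume A2–A4, $h>0$ and $K>1$. As $m\to\infty$, $\Pi_m(K,g)$ is equivalent to the quantity in Table 1.*

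| Errors | Equivalent of $\Pi_m(K,g)$ | Order of $\Pi_m/V_m$ |
|---|---|---|
| $0\le\delta<1/2$ | $V_m$ | $1$ |
| $\delta=1/2$ | $\max(1,J-1)\,V_m$ | $1$ |
| $1/2<\delta<1$ | $4Bm^\delta\sigma_m^2\,\max h$ | $m^{2\delta-1}$ |
| $\delta=1$ | $4Bm\,\sigma_m^2\,\Lambda$ | $m$ |
| $\delta>1$ | $4Bm^\delta\sigma_m^2\,\exp\int\ln h$ | $m^\delta$ |

*Table 1. The smallest penalty.*

The gain in the last row needs both $K>1$ and a departure from deterministic penalties.

**Proposition 3.2.** *Assume A1–A4 with $\delta>1$. Suppose that (8) holds for all large $n$, with $p_n=p$, on a nonempty $\mathbb L^2$-open set of densities. Then $\liminf_m p(m)/(4Bm^\delta\sigma_m^2)\ge1$ in each of the following cases.*

*1) $K=1$ and the estimators are arbitrary.*

*2) $K$ is arbitrary and $\check g_n=\hat g_{\check m}$, where $\check m$ minimizes $-\|\hat g_m\|^2+q(m)/n$ over $1\le m\le m_n$, for a deterministic sequence $q\ge0$.*

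**Remark 3.1.** Part 2 of Theorem 3.1 recovers, for large $n$ and any $K>1$, the bound of Theorem 3.1 of Comte and Taupin (2003) for the models $S_m$. Their assumption $|f^*(j)|\ge A_0(1+j^2)^{-\gamma/2}e^{-B|j|^\delta}$ gives
$$V_m\le Cm^{2\gamma+(1-\delta)_+}e^{2Bm^\delta},\qquad \ell_mv_m\le C(m^\delta+\ln m)\,m^{2\gamma+(1-\delta)_+/2}e^{2Bm^\delta}.$$
Both are at most a constant times their $p(m)$. Models beyond $m_n$ play no role. If $\delta=0$, then $\gamma>1/2$ and their collection stops before $m_n$. If $\delta>0$, these models have $p(m)/n\ge2m$, while $\|g-g_1\|^2\le\|g-g_m\|^2+2m$.

**Remark 3.2.** Under A4, the last column of Table 1 answers their question as far as (2) is concerned. The extra factor disappears for $\delta\le1/2$, and it is exactly of order $m^{2\delta-1}$ for $1/2<\delta\le1$. These orders agree with the Gaussian upper bound of Golubev (2010). For $\delta>1$ a loss relative to the variance (4) is unavoidable. This does not contradict Comte and Taupin, whose penalty contains $\exp\{2B(m+1)^\delta\}$ and then exceeds $V_m$ by more than any power of $m$.

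**Remark 3.3.** By Jensen's inequality, $\exp\int\ln h<1$ unless $g$ is uniform. If $X$ and $\varepsilon$ are wrapped Gaussian and their variance parameters add up to $b$, Jacobi's triple product gives $\exp\int\ln h=\prod_{k\ge1}(1-e^{-kb})$. This is below $1/140$ for $b=1/4$, and it tends to $0$ with $b$.

**Remark 3.4.** The optimality is asymptotic in $m$. The constants $c$ given by the proof are large, and we make no claim about small samples or dependent data.

## 4. Proofs

### 4.1. Preliminaries

Let $\psi(y)=-y-\ln(1-y)$. For $0\le y<1$ and $\tau\ge0$ we have $y\tau\le\phi(\tau)+\psi(y)$, with equality at $\tau=y/(1-y)$. For $\lambda\ne0$ and $x>0$, the maximum defining $Q$ is therefore attained at
$$\tau_i=\theta\lambda_i/(1-\theta\lambda_i), \tag{9}$$
where $\theta<1/|\lambda|_\infty$ makes the constraint an equality. Moreover,
$$Q(\lambda,x)=\min_{0<\theta<1/|\lambda|_\infty}\theta^{-1}\Big[2x+\sum_i\psi(\theta\lambda_i)\Big]. \tag{10}$$
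The function $Q$ is monotone, homogeneous and subadditive in $\lambda$. Convexity of $\phi$ gives $Q(\lambda,ax)\le aQ(\lambda,x)$ for $a\ge1$. From $\phi(\tau)\le\tau$ and $\psi(y)\le y^2/(2(1-y))$ we get
$$2x|\lambda|_\infty\le Q(\lambda,x)\le2x|\lambda|_\infty+2\sqrt{x|\lambda|_\infty|\lambda|_1}. \tag{11}$$

The numbers $\lambda_i(A;T)$ are the positive max–min values of $A(u)/\langle T^{-1}u,u\rangle$, so they increase with $A$ and with $T$. For $T=\Gamma+a\,\mathrm{Id}$ and $\alpha=(m,\kappa)$,
$$|\lambda(A_\alpha;T)|_1\le\operatorname{tr}(TN_m)\le(1+a)V_m,\quad \operatorname{tr}(TW_\alpha)\le2(1+a)L_m^2s_m,\quad\lambda_1(A_\alpha;T)\ge as_m. \tag{12}$$

Let $\xi^*(j)=\sqrt n(\hat h^*(j)-h^*(j))$. As an element of $H_m$, $\xi$ is centered with covariance $\Gamma$. By Hoeffding's inequality, the event
$$\Omega=\{|\xi^*(j)|\le5\sqrt{\ln n}\ \text{ for }1\le j\le n\}$$
satisfies $\mathbb P(\Omega^c)\le4n^{-5}$. For large $n$ and $m\le m_n$, the dimension $d$ of $H_m$ is at most $3\sqrt n/\ln^2n$. A unit vector $v\in H_m$ has $\sum_j|v^*(j)|\le\sqrt d$. Expanding $v$ and $v^2$ in Fourier series therefore gives, on $\Omega$ and for large $n$,
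$$\|\hat\Gamma-\Gamma\|_{\rm op}\le15d\sqrt{\ln n/n}\le1/\ln n. \tag{13}$$

The next lemma uses truncated Gaussian linearization, as in Spokoiny and Zhilova (2013). Put $1+\omega_n=\exp(42/\sqrt{\ln n})$.

**Lemma 4.1.** *Let $n$ be large and $m\le m_n$. Let $A$ be a quadratic form on $H_m$, let $T\ge\Gamma+\mathrm{Id}/\ln n$, and let $\lambda=\lambda(A;T)$. For all $x>0$,*
$$\mathbb P\big(\Omega\cap\{A(\xi)>(1+\omega_n)(|\lambda|_1+Q(\lambda,x))\}\big)\le2e^{-x}.$$

*Proof.* Let $z$ collect the coordinates of $T^{-1/2}\xi$ along orthonormal eigenvectors associated with the $\lambda_i$. Then $A(\xi)\le\sum\lambda_iz_i^2$, and $|z|\le5\sqrt d\ln n$ on $\Omega$. The vector $\sqrt n z$ is a sum of $n$ independent centered vectors with covariance at most $\mathrm{Id}$ and norm at most $2\sqrt{d\ln n}$. Since $e^y\le1+y+y^2e^{|y|}/2$,
$$\mathbb Ee^{\langle a,z\rangle}\le e^{(1+\omega_n)|a|^2/2}\qquad\text{for }|a|\le r:=7\sqrt d\ln n.$$

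Take $\theta$ optimal in (10). Let $a$ have independent centered Gaussian coordinates with variances $c_i=\theta\lambda_i/(1+\omega_n)\le1$. On $\Omega$, a Gaussian shift and Markov's inequality give
$$\mathbb E_a\big[e^{\langle a,z\rangle}\mathbf 1_{|a|\le r}\big]=e^{\sum c_iz_i^2/2}\,\mathbb P_a\big(|a+(c_iz_i)_i|\le r\big)\ge\tfrac12e^{\sum c_iz_i^2/2}.$$
By Fubini's theorem, $\mathbb E[\mathbf 1_\Omega e^{\sum c_iz_i^2/2}]\le2\prod_i(1-\theta\lambda_i)^{-1/2}$. Markov's inequality and (10) finish the proof. ∎

### 4.2. An oracle inequality for all densities

For $\alpha=(m,\kappa)$, write
$$\Pi_\alpha=\Pi_\alpha[\Gamma+\mathrm{Id}/(2L_m)],\qquad \Pi^+_\alpha=\Pi_\alpha[\Gamma+2\,\mathrm{Id}/L_m].$$
By (11) and (12), $\Pi_\alpha\le\Pi_\alpha^+\le4\Pi_\alpha\le C\ell_mV_m$.

**Lemma 4.2.** *For each $\eta>0$ there is $c=c(f,\eta)$ such that, for all $n$, all $g\in\mathbb L^2$ and all $\alpha_0=(m,\kappa)\in\mathcal I_n$,*
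$$\mathbb E\|\tilde g-g\|^2\le(1+\eta)\big[(1+\kappa)\|g-g_m\|^2+\Pi^+_{\alpha_0}/n\big]+c/n.$$

*Proof.* As in the minimal penalty arguments of Birgé and Massart (2007), the point is that very large models are rarely selected. Let $\eta<1/2$, and put $\beta_k=n\|g-g_k\|^2$ and $\rho=(1+\kappa)\beta_m+\Pi^+_{\alpha_0}$. We always have
$$n\|\tilde g-g\|^2=\beta_{\hat m}+N_{\hat m}(\xi)\le\beta_m+6n^3. \tag{14}$$
We may thus assume that $n$ is large, and then $\Omega^c$ contributes at most $\eta\rho+c$ to the expectation of (14). From now on we work on $\Omega$. We use repeatedly that $\ell_k\le2\ln n$ for $k\le m_n$, and that
$$\#\{(k,\kappa')\in\mathcal I_n:\ell_k\le y\}\le Cy^4\qquad(y\ge1). \tag{15}$$

*Step 1: the basic inequality.* By (13), every $\alpha=(k,\kappa')\in\mathcal I_n$ satisfies
$$(1+1/L_k)(V_k+\Pi_\alpha)\le\hat p_\alpha\le(1+1/L_k)(V_k+\Pi^+_\alpha).$$
Let $u=\sqrt n\,h$, and let $X_k$ be the bilinear form of $N_k-N_m$ evaluated at $(u,\xi)$. By the Cauchy–Schwarz inequality, $X_k^2=|\beta_k-\beta_m|Y_k(\xi)$ for a form $Y_k$ of rank at most one with $0\le Y_k\le N_{k\vee m}$.

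If $\alpha$ is selected, comparing (6) at $\alpha$ and at $\alpha_0$ gives
$$\beta_k-N_k(\xi)-2X_k+W_\alpha(u+\xi)+\hat p_\alpha\le R, \tag{16}$$
where
$$R=\beta_m-N_m(\xi)+W_{\alpha_0}(u+\xi)+(1+1/L_m)(V_m+\Pi^+_{\alpha_0}).$$
Now $\hat p_\alpha\ge2V_k+\Pi_\alpha/L_k$ and $2X_k\le\eta(\beta_k+\beta_m)+Y_k(\xi)/\eta$. Hence
$$(1-\eta)\,n\|\tilde g-g\|^2\le R+\eta\beta_m+U_\alpha,\qquad U_\alpha=\Big[2(N_k(\xi)-V_k)+\frac{Y_k(\xi)}\eta-\frac{\Pi_\alpha}{L_k}\Big]_+. \tag{17}$$

From (11) and (12) we have $s_m\le L_m\Pi_{\alpha_0}/\ell_m$. Together with (4) and $W_{\alpha_0}(u)\le\kappa\beta_m$, this yields $\mathbb ER\le\rho+o(\Pi^+_{\alpha_0})$ as $m\to\infty$, uniformly in $g$, $n$ and $\kappa$. Since $R\ge-4n^3$, it follows that
$$\mathbb E[R\mathbf 1_\Omega]\le(1+\eta)\rho+c. \tag{18}$$

*Step 2: deviations.* Let $\bar\alpha=\alpha$ if $k>m$, and $\bar\alpha=\alpha_0$ otherwise. In the rest of this proof, $\ell,L,\Pi$ refer to $\bar\alpha$. Put $T=\Gamma+\mathrm{Id}/(2L)$. By (11) and (12),
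$$\lambda_1(N_{k\vee m};T)\le\lambda_1(A_{\bar\alpha};T)+\operatorname{tr}(TW_{\bar\alpha})\le4L^3\Pi/\ell .$$
Apply Lemma 4.1 on $H_{k\vee m}$ to $N_k$, $Y_k$ and $W_{\bar\alpha}$ with the operator $\Gamma+\mathrm{Id}/\ln n\le T$, and to $A_{\bar\alpha}$ with $T$. By (11) and $\omega_n\le C\ell^{-1/2}$, the following inequalities hold outside a subset of $\Omega$ of probability at most $8e^{-x}$:
$$N_k(\xi)\le V_k+C\ell^{-1/3}\Pi(1+x),\qquad Y_k(\xi)+W_{\bar\alpha}(\xi)\le CL^3\ell^{-1}\Pi(1+x), \tag{19}$$
$$A_{\bar\alpha}(\xi)\le(1+\omega_n)\big[(1+\tfrac1{2L})V_{k\vee m}+\max(1,x/\ell)\,\Pi\big]. \tag{20}$$
Let $\zeta_\alpha$ be the least $x\ge0$ for which they hold, and put $\zeta_\alpha=0$ off $\Omega$. Then $\mathbb P(\zeta_\alpha>x)\le8e^{-x}$.

*Step 3: models with $k\le m$.* By (19), $U_\alpha\le C_\eta\ell_m^{-1/3}\Pi_{\alpha_0}(1+\zeta_\alpha)$. A union bound and (15) give
$$\mathbb E\big[\mathbf 1_\Omega\max_{k\le m}U_\alpha\big]\le C_\eta\ell_m^{-1/3}(1+\ln\ell_m)\Pi_{\alpha_0}\le\eta\rho+c .$$

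*Step 4: models with $k>m$.* Here $U_\alpha\le\Pi[C_\eta\ell^{-1/3}(1+\zeta_\alpha)-1/L]_+$. Fix a large $y_0=y_0(\eta)$. The indices with $\ell<y_0$ contribute at most a constant in expectation. For the others,
$$U_\alpha\le\Pi\,\zeta_\alpha\mathbf 1\{\zeta_\alpha>\ell^{1/4}\}.$$

Suppose that $\alpha$ is selected and that $\zeta_\alpha\le\ell+\ell/(4L)$. Since $L\omega_n\to0$ uniformly, (20) gives $\hat p_\alpha-A_\alpha(\xi)\ge\Pi/(2L)$. Also $W_\alpha(u)\le L\beta_m$, so that
$$W_\alpha(u+\xi)\ge W_\alpha(\xi)-2\sqrt{L\beta_mW_\alpha(\xi)}.$$
Inserting these bounds and (19) in (16), we get $\Pi/(2L)\le R+CL^2\sqrt{\beta_m\Pi}$. Therefore
$$\Pi\le CL^6(R_++\beta_m)\le CL^6\rho\,(1+\zeta_{\alpha_0}).$$
Consequently,
$$U_\alpha\mathbf 1\{\alpha\text{ is selected}\}\le\Pi\,\zeta_\alpha\mathbf 1\{\zeta_\alpha>\ell+\tfrac{\ell}{4L}\}+CL^6\rho\,(1+\zeta_{\alpha_0})\,\zeta_\alpha\mathbf 1\{\zeta_\alpha>\ell^{1/4}\}.$$
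Since $\Pi\le C\ell e^\ell$, the Cauchy–Schwarz inequality bounds the expectation of the right side by
$$C\ell^2e^{-\ell/(4L)}+C\rho L^6\ell^{1/4}e^{-\ell^{1/4}/2}.$$
By (15), the sum over the indices with $\ell\ge y_0$ is at most $c+\eta\rho$ if $y_0$ is large enough.

With (17) and (18), we obtain $(1-\eta)n\,\mathbb E\|\tilde g-g\|^2\le(1+C\eta)\rho+c$. As $\eta$ is arbitrary, the lemma follows. ∎

### 4.3. Proof of Theorem 3.1: the upper bound

We first show that the finite window in $W_\alpha$ loses nothing.

**Lemma 4.3.** *Fix $K>1$ and a regular set $\mathcal G$, and let $A=A_{(m,K-1)}$. For $g\in\mathcal G$ there is a subspace $E_m\subset H_m$ of dimension $2m$ on which $D_m$ is positive definite. The eigenvalues $\lambda^E_i$ of $D_m$ relative to $I$ on $E_m$ satisfy*
$$(1-o(1))\lambda_i(A;\Gamma)\le\lambda_i^E\le\lambda_{m,i}\le\lambda_i(A;\Gamma)$$
*as $m\to\infty$, uniformly in $i\le2m$ and $g\in\mathcal G$.*

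*Proof.* Note that $\Gamma\ge(\min h)\,\mathrm{Id}$. Given $t$, let $\bar u$ be the projection of $f\star t$ on $H_m$. Then $D_m(t)\le A(\bar u)$. For $v\in H_m$,
$$\langle\bar u,v\rangle=\int(f\star t)\,(v-\mathbb Ev(Z))\le\sqrt{I(t)\operatorname{Var}v(Z)},$$
so $\langle\Gamma^{-1}\bar u,\bar u\rangle\le I(t)$. The max–min principle gives the last inequality of the lemma. The middle one follows from (5).

For the first one, let $F$ be spanned by the eigenvectors of $A$ relative to $\Gamma^{-1}$ with positive eigenvalues. Its dimension is $2m$. For $\bar u\in F$, put $v=\Gamma^{-1}\bar u$ and $u=h\,(v-\mathbb Ev(Z))$. Then $u$ has mean zero, its projection on $H_m$ is $\bar u$, and $\int u^2/h=\langle\Gamma^{-1}\bar u,\bar u\rangle$.

Write $L=L_m$. Let $\chi$ be the Fourier multiplier equal to $1$ for $|j|\le m$, equal to $0$ for $|j|\ge m+L+1$, and linear in between. Let $\mathcal J$ be the set of $j$ with $m<|j|\le m+L$ and $(K-1)\sigma_j^2>Ls_m$. Remove from $\chi u$ its frequencies in $\mathcal J$, and write the result as $f\star t$ with $t\in H_m$.

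By construction $D_m(t)\ge A(\bar u)$. The linear map $\bar u\mapsto t$ is thus injective on $F$, and we call its image $E_m$. Since $A(\bar u)\ge0$,
$$Ls_m\sum_{j\in\mathcal J}|u^*(j)|^2\le N_m(u)\le s_m\|u\|^2 .$$
With $w=h^{-1/2}$, acting by multiplication, this gives
$$I(t)^{1/2}\le\|wu\|+\big(\|w\chi-\chi w\|_{\rm op}+\|w\|_\infty L^{-1/2}\big)\|u\|.$$
The symbol of $\chi$ is $(1/L)$-Lipschitz. So, for every trigonometric polynomial $P$,
$$\|w\chi-\chi w\|_{\rm op}\le2\|w-P\|_\infty+L^{-1}\sum_k|k||P^*(k)|.$$
Taking Fejér means of $w$ shows that this norm tends to zero uniformly on $\mathcal G$. Hence $I(t)\le(1+o(1))\langle\Gamma^{-1}\bar u,\bar u\rangle$, and the max–min principle concludes. ∎

Directly from (5), $s_m\min h\le\lambda_{m,1}\le s_m\max h$. By the lemma and (12), $\sum_i\lambda_{m,i}\le V_m$. Thus, uniformly on a regular set,
$$\Pi_m(K,g)\asymp V_m+\ell_ms_m. \tag{21}$$

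We now prove the theorem. For $m\le m_n$, let $m'$ be the least element of $\mathcal M_n$ with $m'\ge m$. Its bias is no larger than that of $m$. Also $\lfloor\ell_{m'}^3\rfloor=\lfloor\ell_m^3\rfloor$, whence
$$V_{m'}-V_m\le V_m/\ell_m^2. \tag{22}$$
For bounded $m$, both parts follow from Lemma 4.2 with $\alpha_0=(m',0)$, because $\Pi^+_{\alpha_0}$ is then bounded. So we let $m$ be large.

*Part 1.* Let $(1+K)/2\le K_1<K$, with $K-K_1\le1$. Where the form $D_m$ associated with $K_1$ is nonnegative, we have $(K_1-1)\|t-t_m\|^2\le s_m(\max h)I(t)$. Replacing $K_1$ by $K$ therefore lowers each $\lambda_{m,i}$ by at most $C(K-K_1)s_m$, and these decrements add up to at most $V_m$. Subadditivity of $Q$, (11) and (21) give
$$\Pi_m(K_1,g)\le(1+C\sqrt{K-K_1})\,\Pi_m(K,g).$$

By (22), $D_{m'}-D_m\le CV_m\ell_m^{-2}I$. Hence $\lambda_{m',i}\le\lambda_{m,i}+CV_m/\ell_m^2$, where $\lambda_{m,i}=0$ for $i>2m$. The same argument then gives $\Pi_{m'}(K_1,g)\le(1+o(1))\Pi_m(K_1,g)$.

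Fix $K_2\in(K_1,K)$. For large $m$ there is $\alpha_0=(m',\kappa)\in\mathcal I_n$ with $K_1\le1+\kappa\le K_2$. The form $A_{(m',\kappa)}$ decreases with $\kappa$, and $\Gamma+2\,\mathrm{Id}/L_{m'}\le(1+o(1))\Gamma$. So Lemma 4.3 yields
$$\Pi^+_{\alpha_0}\le(1+o(1))\Pi_{m'}(K_1,g).$$
It remains to choose $K_1$ close to $K$ and to apply Lemma 4.2 with a small enough tolerance.

*Part 2.* The largest eigenvalue of $N_m^{1/2}\Gamma N_m^{1/2}$ is at most that of the matrix $(\sigma_j\sigma_kh^*(j-k))_{|j|,|k|\le m}$. The latter is bounded by $s_m\|h\|_\infty$. It is also bounded by the Hilbert–Schmidt norm of the matrix, which is at most $\|f\|(\sum_{|j|\le m}\sigma_j^4)^{1/2}$; this is the estimate used by Comte and Taupin (2003). Since $s_m\le v_m$, (22) gives
$$\lambda_1:=\lambda_1(N_{m'};\Gamma+2\,\mathrm{Id})\le3v_m+3V_m/\ell_m^2 .$$
By (11) and (12),
$$\Pi^+_{(m',0)}\le V_{m'}+5\ell_{m'}\lambda_1\le(1+o(1))(V_m+15\ell_mv_m).$$
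Lemma 4.2 with $\alpha_0=(m',0)$ concludes. ∎

### 4.4. Proof of Theorem 3.2: the lower bound

Positive trigonometric polynomial densities are dense among the densities in $\mathbb L^2$. By the continuity of $\Pi_m$ noted after the theorem, we may assume that $g_0$ is positive and belongs to some $S_{m_0}$.

Let $m=m(n)$. We drop this index from $V,s,\ell,L,D$, and put $\Pi=\Pi_m(K,g_0)$, $h_0=g_0\star f$ and $M=m+\ell$. Since $M^2\le CV$, we have $M^4=o(n)$.

Take an $I$-orthonormal basis $(t_i)$ of $E_m$ that diagonalizes $D$, with eigenvalues $\lambda_i=\lambda_i^E$. Set
$$t_a=\sum_ia_it_i,\qquad g^a=g_0+t_a/\sqrt n,\qquad e=\big((f\star t_i)/h_0\big)_i .$$
Because $D\ge0$ on $E_m$, we have $\|t_a\|^2\le Cs|a|^2$. Elements of $H_m$ satisfy $\|\cdot\|_\infty^2\le CM\|\cdot\|^2$, so $|e|^2\le CM$. Moreover, if $|a|^2=O(M)$ then $\|t_a\|_\infty^2=O(M^2V)=o(n)$, and $g^a$ is a density in $\mathcal U$ for large $n$.

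Under $g^a$ the observations have density $h_0(1+\langle a,e\rangle/\sqrt n)$. We write $\mathbb P_a$ for their joint law. Under $\mathbb P_0$, $e(Z)$ is centered with identity covariance.

*Step 1: $p_n(m)\ge V-o(\Pi)$.* The space $E_m\cap S_m$ has codimension at most $2L$ in $E_m$, and $D=\|\cdot\|^2$ on it. Let $\lambda_i'$ be the eigenvalues of $D$ relative to $I$ on this space. By Lemma 4.3, (4), (12) and (21),
$$\sum\lambda_i'\ge\sum\lambda_i-2L\lambda_1\ge(1-o(1))\operatorname{tr}(\Gamma A)-2L\lambda_1\ge V-o(\Pi).$$

For this step, take the coordinates $a_i$ in the corresponding eigenbasis. Fix $H>0$ and give them independent priors with density $H^{-1}\cos^2(\pi x/(2H))$ on $[-H,H]$. The prior information is $\pi^2/H^2$, and the information of the sample on each coordinate is $1+o(1)$ uniformly. The van Trees inequality (Gill and Levit 1995) bounds the Bayes quadratic risk of each coordinate from below by the inverse of the sum of these two informations. All these $g^a$ belong to $S_m$, so (8) gives
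$$p_n(m)\ge\frac{\sum\lambda_i'}{1+o(1)+\pi^2/H^2}.$$
Since $H$ is arbitrary, the claim follows.

*Step 2: a prior that is hard to detect.* We now use the principle of Brown and Low (1996) and Tsybakov (2000) that a small risk at one point forces a large risk elsewhere, here with a mixture of alternatives.

Fix $\eta\in(0,1/2)$ and let $\tau$ be the maximizer (9) for $Q(\lambda,(1-\eta)\ell)$. If $\tau_i\le1$ then $\tau_i\le2\lambda_i/\lambda_1$, and otherwise $\tau_i\le4\phi(\tau_i)$. Thus
$$\sum\tau_i\le8\ell+C\min(m,V/s). \tag{23}$$

Call $i$ *large* if $\tau_i>\sqrt\ell$, and *small* otherwise. Under the prior $\nu$, let $a_i=\sqrt{\tau_i}$ for large $i$, and let the other $a_i$ be independent $\mathcal N(0,\tau_i)$ variables. Since $\phi(\tau)\ge\tau^2/(2(1+\tau))$, and $\phi(\tau)\sim\tau$ at infinity,
$$\sum_{\rm small}\tau_i^2=o(\ell^2),\qquad\sum_{\rm large}\tau_i=\sum_{\rm large}\phi(\tau_i)+o(\ell). \tag{24}$$
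By Chebyshev's inequality and (11), the set
$$\mathcal B=\Big\{a:\ |a|^2\le\sum\tau_i+\ell,\quad D(t_a)\ge(1-2\eta)Q(\lambda,\ell)\Big\}$$
has $\nu(\mathcal B)\to1$. On $\mathcal B$, (21) and (23) give $|a|^2\le CM$ and $\|t_a\|^2\le C\Pi$.

Let $\bar{\mathbb P}=\int_{\mathcal B}\mathbb P_a\,\nu(da)$ and $\mathcal L=d\bar{\mathbb P}/d\mathbb P_0$. We claim that, under $\bar{\mathbb P}$,
$$\ln\mathcal L\le(1-\eta)\ell+o_P(\ell). \tag{25}$$
Put $S=n^{-1/2}\sum_le(Z_l)$ and $G=n^{-1}\sum_le(Z_l)e(Z_l)^\top$. Uniformly in $a\in\mathcal B$,
$$\|\mathbb E_aG-\mathrm{Id}\|_{\rm op}\le CM/\sqrt n,\qquad\mathbb E_a\|G-\mathbb E_aG\|_{\rm HS}^2\le CM^2/n .$$
We use $\ln(1+y)\le y-y^2/2+y^3/3$ and $M^2=o(\sqrt n)$. Simultaneously for all $b\in\mathcal B$, they give
$$\ln(d\mathbb P_b/d\mathbb P_0)\le\langle b,S\rangle-|b|^2/2+o_P(1).$$
Integrating the exponential of this bound over the whole space, we find
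$$\ln\mathcal L\le\sum_{\rm large}\Big(\sqrt{\tau_i}S_i-\frac{\tau_i}2\Big)+\frac12\sum_{\rm small}\big(w_iS_i^2-\ln(1+\tau_i)\big)+o_P(1),\qquad w_i=\frac{\tau_i}{1+\tau_i}. \tag{26}$$

Write $S=a+z$. Given $a\in\mathcal B$, the vector $z$ is a normalized sum of independent centered vectors, with covariance at most $(1+CM/\sqrt n)\,\mathrm{Id}$. The first sum in (26) is therefore $\frac12\sum_{\rm large}\tau_i+O_P(\sqrt\ell)$. For sums over the small indices, (24) gives
$$\sum w_ia_i^2=\sum w_i\tau_i+o_P(\ell),\qquad\sum w_ia_iz_i=o_P(\ell).$$
The remaining term $\sum w_iz_i^2$ has conditional mean at most $\sum w_i+o(1)$. Separating diagonal and off-diagonal pairs of observations bounds its conditional variance by $CM^2/n+C\sum w_i^2=o(\ell^2)$. Since $w_i(1+\tau_i)=\tau_i$, the right side of (26) is at most $\frac12\sum_i\phi(\tau_i)+o_P(\ell)$. This proves (25).

*Step 3: conclusion.* Let $\mathcal A=\{n\|\check g_n-g_0\|^2>V/\ell\}$. Inequality (8) at $g_0$, with the model $m_0$, gives $\mathbb P_0(\mathcal A)\le C\ell e^{-\ell}$. By (25),
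$$\bar{\mathbb P}(\mathcal A)\le e^{(1-\eta/2)\ell}\,\mathbb P_0(\mathcal A)+o(1)\to0 .$$
So there are $a=a(n)\in\mathcal B$ with $\mathbb P_a(\mathcal A)\to0$. Inequality (8) at $g^a$ yields
$$p_n(m)\ge\mathbb P_a(\mathcal A^c)\big(\|t_a\|-\sqrt{V/\ell}\big)_+^2-K\|t_a-(t_a)_m\|^2\ge D(t_a)-o(\Pi).$$
This is at least $(1-2\eta)Q(\lambda,\ell)-o(\Pi)$. Lemma 4.3 and Step 1 complete the proof, as $\eta$ is arbitrary. ∎

### 4.5. Proof of Proposition 3.1: the constants

Under A4, $s_m\sim\sigma_m^2$. If $\delta=0$, then $V_m\asymp m\sigma_m^2$ and $\ell_m\asymp\ln m$. If $\delta>0$, then $\ell_m\sim2Bm^\delta$, with $V_m\sim\sigma_m^2m^{1-\delta}/(B\delta)$ for $\delta<1$ and $V_m\asymp\sigma_m^2$ for $\delta\ge1$. By (11), $\Pi_m\sim V_m$ for $\delta<1/2$, and $\Pi_m\sim2\ell_m\lambda_{m,1}$ for $\delta>1/2$.

To compute $\lambda_{m,1}$ we use the test functions $f\star t=2\operatorname{Re}(e^{-imx}v)$, where $v$ is a fixed trigonometric polynomial. The Riemann–Lebesgue lemma gives $I(t)\to2\int|v|^2/h$.

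*1) Case $0<\delta<1$.* If $v^*(k)=0$ for $k>0$, then $D_m(t)/\sigma_m^2\to2\|v\|^2$. Taking for $|v|^2$ a Fejér kernel centered at a maximum point of $h$, we get $\lambda_{m,1}\sim\sigma_m^2\max h$. This gives the third row of the table.

*2) Case $\delta\ge1$.* For $\delta=1$, let $\mathcal N(v)$ be the numerator in the definition of $\Lambda$. For $\delta>1$, let $\mathcal N(v)=|v^*(0)|^2$ if $v^*(k)=0$ for all $k>0$, and $\mathcal N(v)=-\infty$ otherwise. Put
$$\Lambda'=\sup_{v\neq0}\ \mathcal N(v)\Big/\int|v|^2/h.$$
By truncation, the supremum is the same over polynomials and over $\mathbb L^2$. The test functions give $\liminf\lambda_{m,1}/\sigma_m^2\ge\Lambda'$.

Conversely, let $t^{(m)}$ be near maximizers with $I(t^{(m)})=1$. Along a subsequence, $e^{imx}(f\star t^{(m)})$ converges weakly to some $v\in\mathbb L^2$. The ratios $\sigma_j^2/\sigma_m^2$ for $0\le j\le m-r$ are uniformly small when $r$ and $m$ are large. So the positive part of $D_m(t^{(m)})/\sigma_m^2$ converges. Fatou's lemma, applied to the negative part, then gives
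$$\limsup D_m(t^{(m)})/\sigma_m^2\le2\mathcal N(v).$$
Expanding $\int(f\star t^{(m)}-2\operatorname{Re}(e^{-imx}v))^2/h\ge0$ and passing to the limit gives $2\int|v|^2/h\le1$. Hence $\lambda_{m,1}/\sigma_m^2\to\Lambda'$.

For $\delta=1$ we have $\Lambda'=\Lambda$. For $\delta>1$ we use Szegő's theorem (Grenander and Szegő 1958): if $w$ is positive and continuous, the infimum of $\int|P(e^{ix})|^2w$ over polynomials with $P(0)=1$ equals $\exp\int\ln w$. With $w=1/h$, it gives $\Lambda'=\exp\int\ln h$.

*3) Case $\delta=1/2$.* Put $y_i=\lambda_{m,i}/\sigma_m^2$. We claim that, for each integer $r\ge1$,
$$m^{-1/2}\sum_iy_i^r\to\frac2{Br}\int h^r. \tag{27}$$
By Lemma 4.3 we may replace $\lambda_{m,i}$ by $\lambda_i(A;\Gamma)$. Dropping $W_{(m,K-1)}$ and the centering in $\Gamma$ are perturbations of total rank at most $2L_m+1$. By interlacing, they change the sum by $O(L_m)=o(\sqrt m)$. We are left with the trace of the $r$-th power of the matrix $(\sigma_j\sigma_kh^*(j-k)/\sigma_m^2)_{0<|j|,|k|\le m}$.

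If $h$ is a trigonometric polynomial, this matrix is banded. Since $\sigma_{j+1}/\sigma_j\to1$, the trace is then equivalent to $\int h^r\cdot\sum_{|j|\le m}(\sigma_j/\sigma_m)^{2r}$, which gives (27). The general case follows by enclosing $h$ between two positive trigonometric polynomials, because the eigenvalues increase with $h$.

Summing the power series of $\psi$, we obtain for $z<1/\max h$
$$m^{-1/2}\Big[2\ell_m+\sum_i\psi(zy_i)\Big]\to4B+\frac2B\Big(\int\mathrm{Li}_2(zh)-z\Big).$$
The left side increases with $z$, so the convergence is locally uniform. This monotonicity and the limit $y_1\to\max h$ from the first case show that the minimum in (10), with $\theta=z/\sigma_m^2$, also passes to the limit. Since $V_m\sim2\sigma_m^2\sqrt m/B$, we get $Q/V_m\to J-1$. ∎

### 4.6. Proof of Proposition 3.2

Choose a positive density $g_0\in S_{m_0}$ in the open set, and put $h_0=g_0\star f$. Fix $\eta\in(0,1)$. We let first $n\to\infty$ and then $m\to\infty$. Put $a^2=2(1-\eta)\ell_m$. It suffices to prove that $p(m)\ge(1-o(1))a^2\sigma_m^2$.

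*1)* Define $t$ by $f\star t=a\sqrt2\,h_0\cos(mx)$. Then $\|t_m\|^2\ge a^2\sigma_m^2$. Since $t$ has degree at most $m+m_0$, we also have $\|t\|^2=\sigma_m^2e^{o(\ell_m)}$. Let $\mathbb P_0$ and $\mathbb P_1$ correspond to $g_0$ and $g_0+t/\sqrt n$, and let
$$\mathcal A=\{\sqrt n\|\check g_n-g_0\|>\sigma_m^2/\|t\|\}.$$
By (8), $\mathbb P_0(\mathcal A)\le e^{-\ell_m+o(\ell_m)}$. The moment of order $1+\eta$ of $d\mathbb P_1/d\mathbb P_0$ under $\mathbb P_0$ tends to $\exp\{\eta(1+\eta)a^2/2\}$. Hölder's inequality then gives
$$\limsup_n\mathbb P_1(\mathcal A)\le\exp\{-\eta^3\ell_m/(1+\eta)+o(\ell_m)\}.$$
Off $\mathcal A$, $n$ times the loss at $g_0+t/\sqrt n$ is at least $\|t\|^2-2\sigma_m^2$. So (8) with $K=1$ yields
$$p(m)\ge\|t_m\|^2-2\sigma_m^2-\|t\|^2\limsup_n\mathbb P_1(\mathcal A)\ge(1-o(1))a^2\sigma_m^2 .$$

*2)* Let $t=a\sigma_m\sqrt2\cos(mx)$. For $j>m_0$, the central limit theorem shows that $R_j=2|\xi^*(j)|^2$ converges in law to a $\chi^2_2$ variable, both under $g_0$ and under $g_0+t/\sqrt n$.

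Under $g_0$, the event $\sigma_m^2R_m>q(m)$ forces $\check m\ge m$, and then $n$ times the loss is at least $\sigma_m^2R_m$. Fatou's lemma gives $p(m_0)\ge2\sigma_m^2\exp\{-q(m)/(2\sigma_m^2)\}$. Thus $q(m)\ge(2-o(1))\ell_m\sigma_m^2$.

Under $g_0+t/\sqrt n$, the event $\check m=m$ requires
$$(\|t\|+N_m(\xi)^{1/2})^2\ge q(m)-q(m_0).$$
Its probability tends to zero, because $\mathbb EN_m(\xi)=O(\sigma_m^2)$. If $\check m<m$, then $n$ times the loss is at least $\|t\|^2$. If $\check m>m$, it is at least $\sigma_{m+1}^2R_{m+1}$. This exceeds $\|t\|^2$ with probability tending to one, since $\sigma_{m+1}^2/(\ell_m\sigma_m^2)\to\infty$. As $g_0+t/\sqrt n\in S_m$, inequality (8) gives $p(m)\ge(1-o(1))\|t\|^2=(1-o(1))a^2\sigma_m^2$. ∎
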